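\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}
\title{Secure Coded Distributed Computing of\\ Linear Maps with a One-Time Pad}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sasi and G\"unl\"u that a placement delivery array in which every integer is repeated yields a \textit{secure coded computing} scheme for linear map functions. The files are encrypted once with a one-time pad, and the non-secure scheme is run on the ciphertexts. The key of a node is the image of the pad under that node's map function. The proof needs no secret sharing code, no extension field, and no encryption of the transmissions. An eavesdropper learns nothing, and any set of nodes learns nothing beyond its own \textit{intermediate values (IVs)}. This gives the original secrecy condition when the IVs of different nodes are independent, which is necessary for that condition to hold. With keys not charged to the loads, as in the original theorem, the scheme also attains the non-secure loads. A variant with polynomial pads and transmission keys attains the original loads, for a suitable number of files, with a placement that does not depend on the map functions.
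\end{abstract}

\begin{IEEEkeywords}
Coded distributed computing, placement delivery array, one-time pad, information-theoretic security.
\end{IEEEkeywords}

\section{Introduction}
In a MapReduce computation, nodes turn the files they store into {\it intermediate values (IVs)}, exchange these values, and combine them into outputs. The exchange is often the bottleneck. In \cite{LMA}, Li et al.\ showed that mapping each file at several nodes allows coded multicasts that shorten it. The works \cite{YYW,YTC} derived such schemes from {\it placement delivery arrays (PDAs)}, which first appeared in coded caching \cite{PDA}.

In \cite{SG}, Sasi and G\"unl\"u added two requirements for linear map functions. {\it Secure data shuffling} hides the IVs from an eavesdropper, and {\it secure coded computing} hides the IVs of each node from every other node. Their main result, \cite[Theorem~2]{SG}, builds a secure coded computing scheme from any PDA in which every integer is repeated. The proof has two layers of protection. The files are encoded by a ramp secret sharing scheme based on a Cauchy matrix, and every multicast is encrypted with its own key. This design comes from secure caching \cite{STC,RPKP,ZY,MR}, where it is still in use \cite{FLK}.

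In this paper, we replace both layers by one pad. A file $W$ is stored as $C=W+R$, and the node with map function $g$ receives the key $g(R)$. Since $g(R)=g(C)+g(W)$ over $\F_2$, everything that this node sees is a function of the ciphertexts and its own IVs. This is the entire secrecy argument, and it does not refer to the PDA or to the form of the transmissions. It gives both theorems of \cite{SG} at once, and it covers colluding nodes. The secure computing condition of \cite{SG} can hold only if the IVs of different nodes are independent, and we obtain it in exactly that case.

The key $g(R)$ is independent of the files but, unlike the keys constructed in \cite{SG}, it is prepared from the map function. The statements in \cite{SG} allow this. For settings that do not, we also show how the nodes can obtain $g(R)$ from the shuffle itself, at the loads of \cite[Theorem~2]{SG}. That variant does use both layers, and the first proof does not depend on it.

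The masking idea is not new. It is familiar from secure computation with preprocessing \cite{Beaver}, and the pair $(W+R,\,g(R))$ is the one-time functional encryption scheme for linear functions in \cite{ACFGU}. In a related multi-user model, the authors of \cite{JKE} note, and exclude, the possibility of getting secrecy by giving users parts of the common randomness directly. Our shuffle is that of \cite{LMA,YYW,YTC}, and we verify it below. Our contribution is the observation that these two tools suffice for the theorems of \cite{SG}.

\section{Background and Preliminaries}
\subsection{MapReduce Framework}
We use the model of \cite{SG}. Write $[n]=\{1,\dots,n\}$, and let $+$ on bit strings denote XOR. There are $K$ nodes and $N$ files $\W=(W_1,\dots,W_N)$ of $w$ bits each, with an arbitrary joint distribution. The map functions $g_1,\dots,g_K:\F_2^w\to\F_2^t$ are fixed and $\F_2$-linear. The output of node $k$ is a function of its IVs
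\[
\vv_k=\bigl(g_k(W_1),\dots,g_k(W_N)\bigr).
\]
A scheme has three phases.
\begin{enumerate}
\item {\bf Map Phase:} Node $k$ is given a content $\M_k$, which consists of $w$-bit blocks (files or randomized encodings of files) and secret keys. The keys are jointly independent of $\W$. The node applies the map functions to its blocks.
\item {\bf Shuffle Phase:} Node $k$ broadcasts a string $\X_k$ computed from these values and its keys. We put $\X=(\X_1,\dots,\X_K)$.
\item {\bf Reduce Phase:} Node $k$ recovers $\vv_k$ from $(\M_k,\X)$ without error.
\end{enumerate}
For $\A\subseteq[K]$, we write $\vv_\A=(\vv_k)_{k\in\A}$ and $\M_\A=(\M_k)_{k\in\A}$.

\begin{defn}
(Loads) A scheme has computation load $r$ if each node maps $rN$ blocks. It has communication load $L$ if $\X$ consists of $LKNt$ bits.
\end{defn}
This $r$ is the quantity evaluated in the theorems and proofs of \cite{SG}. The total over all nodes, to which \cite[Definition~1]{SG} refers, is $Kr$ both there and here. As in \cite{SG}, keys are a separate overhead and enter neither load.

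\subsection{Placement Delivery Array}
\begin{defn}
(PDA \cite{PDA}) Let $K,F,Z,S$ be positive integers. A $(K,F,Z,S)$ PDA is an $F\times K$ array $P=[p_{f,k}]$ over $\{*\}\cup[S]$ with the following properties.
\begin{itemize}
\item A1: Every column has exactly $Z$ stars.
\item A2: Every $s\in[S]$ occurs in $P$.
\item A3: If two different positions $(f,k)$ and $(f',k')$ carry the same integer, then $f\ne f'$, $k\ne k'$, and $p_{f,k'}=p_{f',k}=*$.
\end{itemize}
\end{defn}
Let $U_s$ be the set of columns that contain $s$. By A3, $s$ occurs exactly $|U_s|$ times. Let $S_g$ count the integers $s$ with $|U_s|=g$. When all $|U_s|\ge2$, we call a positive integer $\eta$ {\it admissible} if $|U_s|-1$ divides $\eta t$ for every $s$. All multiples of $(K-1)!$ are admissible. If a single IV can be cut into $|U_s|-1$ equal packets for every $s$, as is done in \cite{SG}, then every $\eta$ is admissible.

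\section{Main Results}
We recall the two security requirements and then state the results. Theorem~\ref{thm1} is proved in Section~\ref{sec:pf1}, and its variant, Theorem~\ref{thm2}, in Section~\ref{sec:pf2}.

\begin{defn}\label{def:shuffle}
(Secure Data Shuffling \cite{SG}) $I(\vv_{[K]};\X)=0$.
\end{defn}
\begin{defn}\label{def:comp}
(Secure Coded Computing \cite{SG}) For all $k\in[K]$, $I(\vv_{[K]\setminus k};\M_k,\X)=0$.
\end{defn}
Including $\X_k$ in Definition~\ref{def:comp} changes nothing, since $\M_k$ determines it. In any scheme $(\M_k,\X)$ determines $\vv_k$, so
\begin{align}
I(\vv_{[K]\setminus k};\M_k,\X)={}&I(\vv_{[K]\setminus k};\vv_k)\nonumber\\
&+I(\vv_{[K]\setminus k};\M_k,\X\mid\vv_k).\label{eq:chain}
\end{align}
The first term on the right does not depend on the scheme. Hence no scheme satisfies Definition~\ref{def:comp} unless $\vv_1,\dots,\vv_K$ are independent, and this hypothesis is implicit in \cite[Theorem~2]{SG}. We make the second term vanish for every distribution of the files, by proving secrecy in the conditional form that is also used in \cite{JKE}.

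\begin{thm}\label{thm1}
Let $P$ be a $(K,F,Z,S)$ PDA in which every integer occurs at least twice, let $\eta$ be admissible, and let $D\in[F]$. For $K$ nodes, $N=\eta D$ files, and any linear map functions, there is a scheme with
\begin{equation}\label{eq:loads}
r=\frac ZD,\qquad L=\frac{S}{KD}+\sum_{g=2}^K\frac{S_g}{KD(g-1)},
\end{equation}
in which node $k$ holds one key of $Nt$ bits, prepared from $g_k$, and
\begin{equation}\label{eq:sec}
I(\W;\M_\A,\X\mid\vv_\A)=0
\end{equation}
for every $\A\subseteq[K]$. The scheme satisfies Definition~\ref{def:shuffle}, and it satisfies Definition~\ref{def:comp} if $\vv_1,\dots,\vv_K$ are independent.
\end{thm}

\begin{remark}
The case $D=F-Z$ is \cite[Theorem~2]{SG}. The case $D=F$ gives \cite[Theorem~1]{SG}, and shows that both requirements can be met at the non-secure loads of \cite{YTC}. For $D=F-Z$, a node stores $\eta t(F-Z)$ key bits. This is fewer than in \cite{SG}, where each of the $F-Z$ integers $s$ in its column costs $\eta t|U_s|/(|U_s|-1)$ key bits. On the other hand, preparing our keys takes $KN$ evaluations of map functions on random blocks. This work can be done before the files exist, and the next theorem avoids it.
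\end{remark}

\begin{thm}\label{thm2}
Let $P$ and $\eta$ be as in Theorem~\ref{thm1}, and let $D=F-Z$. Suppose that $2^\eta\ge F$, or that the map functions are all linear over one field with at least $F$ elements. Then there is a scheme for $\eta D$ files with the loads \eqref{eq:loads} whose placement does not depend on the map functions, whose keys are independent uniform strings, and which satisfies \eqref{eq:sec} for $|\A|\le1$. It satisfies Definition~\ref{def:shuffle}, and it satisfies Definition~\ref{def:comp} if $\vv_1,\dots,\vv_K$ are independent.
\end{thm}

\begin{remark}
Theorem~\ref{thm2} also implies \cite[Theorem~2]{SG}, since an admissible $\eta$ with $2^\eta\ge F$ always exists. The second alternative is the setting of the proof in \cite{SG}, which moves the entries of a Cauchy matrix through the map functions.
\end{remark}

\noindent The following example illustrates Theorem~\ref{thm1}.
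\begin{example}
Take $t$ even, $\eta=1$, $D=4$, and the $(5,4,2,4)$ PDA of \cite[Example~1]{SG},
\[
\begin{pmatrix}
*&*&*&1&2\\ *&1&2&*&*\\ 1&*&3&*&4\\ 2&3&*&4&*
\end{pmatrix}.
\]
Put $C_f=W_f+R_f$ for $f\in[4]$. Node $1$ stores $C_1$, $C_2$, and the key $(g_1(R_f))_{f\in[4]}$. For the integer $1$, node $2$ sends one half of $g_1(C_3)$ added to a half of $g_4(C_1)$. Node $4$ sends the other half of $g_1(C_3)$ added to a half of $g_2(C_2)$. Node $1$ thus obtains $g_1(C_3)$, and the integer $2$ gives it $g_1(C_4)$ in the same way. Adding the key to $(g_1(C_f))_{f\in[4]}$ yields $\vv_1$. The four integers cost $\frac{3t}2+\frac{3t}2+2t+2t=7t$ bits, so $(r,L)=(0.5,0.35)$. Taking $D=2$ instead gives the pair $(1,0.7)$ of \cite[Example~2]{SG}.
\end{example}

\section{Proof of Theorem \ref{thm1}}\label{sec:pf1}
Group the files into batches $B_1,\dots,B_D$ of $\eta$ files each, and put $B_f=0$ for $D<f\le F$. Map functions act on a batch file by file.

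\subsection{Map Phase of Theorem \ref{thm1}}
Draw pads $R_1,\dots,R_F\in(\F_2^w)^\eta$ uniformly, independently of each other and of $\W$, and set
\begin{equation}\label{eq:enc}
C_f=B_f+R_f,\qquad f\in[F].
\end{equation}
Node $k$ stores and maps the $Z$ batches $C_f$ with $p_{f,k}=*$, so $r=Z/D$. Its key is $T_k=(g_k(R_f))_{f\in[D]}$. By linearity,
\begin{equation}\label{eq:key}
T_k+\vv_k=\bigl(g_k(C_f)\bigr)_{f\in[D]}.
\end{equation}

\subsection{Shuffle and Reduce Phases of Theorem \ref{thm1}}\label{sec:shuffle}
For each integer entry $p_{f,k}=s$, put $y_{s,k}=g_k(C_f)$. By A3, every node $j\in U_s\setminus k$ stores $C_f$ and so knows $y_{s,k}$. Cut $y_{s,k}$ into equal packets $y_{s,k}^j$, one for each such $j$. For every $s$, each node $j\in U_s$ broadcasts
\begin{equation}\label{eq:msg}
Y_{s,j}=\sum_{k\in U_s\setminus j}y_{s,k}^j .
\end{equation}
A node $k\in U_s\setminus j$ knows every term of this sum other than $y_{s,k}^j$, and therefore recovers that term. Thus node $k$ obtains $g_k(C_f)$ for all $f\in[F]$, and then $\vv_k$ by \eqref{eq:key}. The number of bits sent is
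\[
\sum_{s=1}^S\frac{|U_s|\,\eta t}{|U_s|-1}=\eta t\Bigl(S+\sum_{g=2}^K\frac{S_g}{g-1}\Bigr).
\]
Dividing by $K\eta Dt$ gives $L$.

\subsection{Proof of Secrecy of Theorem \ref{thm1}}
The tuple $\mathbf C=(C_1,\dots,C_F)$ is uniform for every value of $\W$, so it is independent of $\W$. It determines $\X$ and all stored batches. By \eqref{eq:key}, $(\mathbf C,\vv_\A)$ determines the keys of the nodes in $\A$. Since $\vv_\A$ is a function of $\W$,
\[
I(\W;\M_\A,\X\mid\vv_\A)\le I(\W;\mathbf C\mid\vv_\A)=0 .
\]
Taking $\A=\emptyset$ gives Definition~\ref{def:shuffle}. Taking $\A=\{k\}$ and using \eqref{eq:chain} gives Definition~\ref{def:comp} for independent $\vv_1,\dots,\vv_K$.\hfill$\square$

\section{Proof of Theorem \ref{thm2}}\label{sec:pf2}
When $D=F-Z$, the last $Z$ batches are zero, so the shuffle already delivers $g_k(R_f)$ to node $k$ in those rows. We choose the pads so that these values determine the key $T_k$. This is polynomial ramp sharing \cite{Shamir,Yamamoto}.

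The map functions act linearly on batches over a field $E$ with $|E|\ge F$. In the second alternative of the theorem this is assumed. In the first, write a batch as an $\eta\times w$ binary matrix and read each column as an element of $E=\F_{2^\eta}$. Then $g_k:E^w\to E^t$ is multiplication by a binary matrix, so it is $E$-linear.

Fix distinct $\alpha_1,\dots,\alpha_F\in E$. Draw uniform batches $V_0,\dots,V_{Z-1}$, independently of each other and of $\W$, and put
\[
R_f=\sum_{i=0}^{Z-1}\alpha_f^iV_i,\quad\text{so that}\quad g_k(R_f)=\sum_{i=0}^{Z-1}\alpha_f^i\,g_k(V_i).
\]
A polynomial of degree less than $Z$ corresponds bijectively to its values at any $Z$ distinct points. Hence
\begin{itemize}
\item[(a)] any $Z$ of the pads are jointly uniform;
\item[(b)] any $Z$ of $g_k(R_1),\dots,g_k(R_F)$ determine the others.
\end{itemize}

\subsection{Map, Shuffle and Reduce Phases of Theorem \ref{thm2}}
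Form the batches \eqref{eq:enc} with these pads and place them as before, but do not hand out the keys $T_k$. Instead, as in \cite{SG}, all nodes of $U_s$ share a fresh uniform key $T_{s,j}$ for each message \eqref{eq:msg}, and node $j$ broadcasts $X_{s,j}=Y_{s,j}+T_{s,j}$. The loads are unchanged, and the placement does not involve the map functions. Node $k$ decrypts the messages with $k\in U_s$ and obtains every $g_k(C_f)$ as in Section~\ref{sec:shuffle}. For the $Z$ rows $f>D$, this value is $g_k(R_f)$. The node now finds $T_k$ by (b), and $\vv_k$ by \eqref{eq:key}.

\subsection{Proof of Secrecy of Theorem \ref{thm2}}
Every message has its own key, so $I(\W;\X)=0$. Now fix a node $k$. As is usual in secure caching (see, e.g., \cite{FLK}), we separate the messages it can decrypt from the others. Let
\[
\Omega=\bigl((C_f)_{f:\,p_{f,k}=*},\ (T_{s,j})_{s,j:\,k\in U_s},\ (X_{s,j})_{s,j:\,k\notin U_s}\bigr).
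\]
Given $\W$, the first component is uniform by (a). Given $\W$ and the pads, the other two components form a translate of the tuple of all keys $T_{s,j}$, so they are uniform too. Thus $\Omega$ is independent of $\W$.

The pair $(\Omega,\vv_k)$ determines $g_k(R_f)=g_k(C_f)+g_k(B_f)$ in the $Z$ rows with $p_{f,k}=*$. By (b), it determines $g_k(R_f)$, and hence $g_k(C_f)$, in every row. If $k\in U_s$, then $y_{s,k}$ is one of these values, and each other $y_{s,i}$ is computed from a batch in $\Omega$. So the pair also determines the messages $X_{s,j}$ with $k\in U_s$, and therefore all of $(\M_k,\X)$. Consequently,
\[
I(\W;\M_k,\X\mid\vv_k)\le I(\W;\Omega\mid\vv_k)=0 .
\]
The claims about Definitions~\ref{def:shuffle} and~\ref{def:comp} follow as before.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{LMA} S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, pp.~109--128, 2018.
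\bibitem{YYW} Q. Yan, S. Yang, and M. Wigger, ``Storage, computation, and communication: A fundamental tradeoff in distributed computing,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2018.
\bibitem{YTC} Q. Yan, X. Tang, and Q. Chen, ``Placement delivery array and its applications,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2018.
\bibitem{PDA} Q. Yan, M. Cheng, X. Tang, and Q. Chen, ``On the placement delivery array design for centralized coded caching scheme,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~9, pp.~5821--5833, 2017.
\bibitem{SG} S. Sasi and O. G\"unl\"u, ``Secure coded distributed computing,'' arXiv:2404.16431, 2024.
\bibitem{STC} A. Sengupta, R. Tandon, and T. C. Clancy, ``Fundamental limits of caching with secure delivery,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~10, no.~2, pp.~355--370, 2015.
\bibitem{RPKP} V. Ravindrakumar, P. Panda, N. Karamchandani, and V. Prabhakaran, ``Private coded caching,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~13, no.~3, pp.~685--694, 2018.
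\bibitem{ZY} A. A. Zewail and A. Yener, ``Device-to-device secure coded caching,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~15, pp.~1513--1524, 2020.
\bibitem{MR} S. S. Meel and B. S. Rajan, ``Secretive coded caching from PDAs,'' in \emph{Proc. IEEE PIMRC}, 2021, pp.~373--379.
\bibitem{FLK} H. Fang, N. Liu, and W. Kang, ``Secure D2D coded caching under radius-limited connectivity via lifting,'' arXiv:2610.05065, 2026.
\bibitem{Beaver} D. Beaver, ``Efficient multiparty protocols using circuit randomization,'' in \emph{Proc. CRYPTO}, 1991.
\bibitem{ACFGU} M. Abdalla, D. Catalano, D. Fiore, R. Gay, and B. Ursu, ``Multi-input functional encryption for inner products: Function-hiding realizations and constructions without pairings,'' in \emph{Proc. CRYPTO}, 2018.
\bibitem{JKE} A. M. Jafarpisheh, A. Khalesi, and P. Elia, ``Secure multi-user linearly-separable distributed computing,'' arXiv:2602.02489, 2026.
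\bibitem{Shamir} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol.~22, no.~11, pp.~612--613, 1979.
\bibitem{Yamamoto} H. Yamamoto, ``Secret sharing system using $(k,L,n)$ threshold scheme,'' \emph{Electron. Commun. Jpn. (Part I)}, vol.~69, no.~9, pp.~46--54, 1986.
\end{thebibliography}
\end{document}
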